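# A Class of Continuous Linear Programs with Infinitely Many Rows and Columns

Claude

*Autonomous unpublished manuscript*

## Introduction

Levinson [1], extending Tyndall [2], proves a duality theorem for continuous linear programs whose data are continuous and whose matrices are finite and nonnegative. Here the rows and columns will be indexed by arbitrary Polish spaces, and the data will be only bounded and Borel measurable. The sign conditions of [1] are kept, and so is its lower bound on the nonzero entries of $B$.

It will be shown that the two problems have the same value and that the dual value is attained, provided a condition (H) holds or a medial limit exists. Condition (H) holds, for instance, if the rows are countable, or if the columns of $K$ have densities with respect to one measure. The proviso cannot be removed: dual attainment for the whole class is equivalent to the existence of a medial limit, and equality of the values is independent of ZFC. The primal value is attained if the columns form a compact set and the data depend continuously on the column.

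For finite matrices the hypotheses of [1] have been relaxed by Grinold [3], Schechter [4] and Wu [5]. Shindin and Weiss [6] admit impulses when the coefficients are constant. No novelty is claimed here for finite matrices, and entries of both signs, as in [3, 6], are not treated. Problems in Banach spaces are studied in [7, 8]. For infinite index sets with Borel data, the closest earlier result is Kellerer's duality theorem for marginal problems [9], which has no kernel $K$. The use of Choquet's theory of capacities [10] is taken from there; see also the gambling houses of [11], which correspond to one entry in each column of $B$. Medial limits were used to obtain extremals by Nutz [12], and were combined with capacities by Bartl, Cheridito and Kupper [13].

Let $I$ (the rows) and $J$ (the columns) be nonempty Polish spaces. A *measure* is a finite nonnegative Borel measure $\mu$. Its mass is written $|\mu|$, and $f\cdot\mu=\int f\,d\mu$. A family of measures is *Borel* if the measure of each Borel set is a Borel function of the parameter. The abbreviation u.m. stands for universally measurable, that is, measurable for the completion of every measure.

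The data, for $t,s\in[0,T]$ and $j\in J$, are Borel families $B(t,j)$, $K(t,s,j)$, $\gamma(t)$ of measures on $I$ and a Borel function $\alpha(t,j)$. Throughout, there are positive constants such that

$$|K|\le c,\qquad |\gamma|\le c_1,\qquad |\alpha|\le c_2,\qquad \delta\le |B|\le c_3. \tag{1.1}$$

When $I$ is finite, $B(t,j)$ is simply the $j$th column of $B(t)$.

In the Primal Problem, a Borel family $z(t)$ of measures on $J$ is *feasible* if $|z(t)|$ is bounded and

$$\int_J B(t,j)\,z(t,dj)\le\gamma(t)+\int_0^t\!\int_J K(t,s,j)\,z(s,dj)\,ds,\qquad 0\le t\le T. \tag{1.2}$$

In the Dual Problem, a bounded u.m. function $w\ge0$ on $[0,T]\times I$ is *feasible* if, with $w(t)=w(t,\cdot)$,

$$w(t)\cdot B(t,j)\ge\alpha(t,j)+\int_t^T w(s)\cdot K(s,t,j)\,ds\qquad\text{for all } t,j. \tag{1.3}$$

Taking the bounds over feasible $z$ and $w$, put

$$P=\sup\int_0^T\alpha(t,\cdot)\cdot z(t)\,dt,\qquad D=\inf\int_0^T w(t)\cdot\gamma(t)\,dt. \tag{1.4}$$

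A feasible $z$ attaining $P$, or $w$ attaining $D$, is *extremal*. Let $D_0$ be the infimum over feasible Borel $w$. It will be seen in (2.3) that $P\le D\le D_0$.

**THEOREM 1.** *Let $J$ be compact. Let $\alpha(t,j)$, $f\cdot B(t,j)$ and $f\cdot K(t,s,j)$ be continuous in $j$, for all $t,s$ and all bounded continuous $f$ on $I$. Then an extremal $\tilde z$ exists, and $P=D=D_0$.*

In Theorems 2 and 3 there is no assumption of continuity or compactness. Condition (1.7) of [1] is kept in the following form: for all $t,j$ and all Borel $E\subset I$,

$$\text{either}\quad B(t,j)(E)=0\quad\text{or}\quad B(t,j)(E)\ge\delta. \tag{1.5}$$

Thus $B(t,j)$ consists of finitely many atoms, each of mass at least $\delta$. One of two further hypotheses will be used.

**(H)** *There are a Borel set $F\subset I$ and a measure $\nu$ on $I$ such that every $B(t,j)$ has at most one atom in $F$, and the restriction of every $K(t,s,j)$ to $I\setminus F$ is absolutely continuous with respect to $\nu$.*

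With $F=\emptyset$, this covers countable $I$, kernels with densities, and $K=0$. With $F=I$, it covers arbitrary $K$ when each column of $B$ has one atom. It places no restriction on $J$.

**(M)** *A medial limit exists.*

Let $Y=[0,1]^{\mathbb N}$. For a probability measure $\mu$ on $Y$, let $\bar\mu\in Y$ be the sequence of its coordinate means. A *medial limit* is a linear functional $\Lambda$ on the bounded real sequences which lies between $\liminf$ and $\limsup$, is u.m. on $Y$, and satisfies $\Lambda(\bar\mu)=\int\Lambda\,d\mu$ for every such $\mu$. Hypothesis (M) follows from the continuum hypothesis (Mokobodzki, see [14]) and from Martin's axiom [15]. Its negation is also consistent with ZFC [16].

**THEOREM 2.** *Assume (1.5). Under (H), $D_0$ is attained by a feasible Borel $\tilde w$. Under (M), $D$ is attained by a feasible u.m. $\tilde w$. In either case $\tilde w$ can be chosen so that*

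$$0\le\tilde w(t,i)\le\rho(t)=\frac{c_2}{\delta}\exp\Big[\frac{c(T-t)}{\delta}\Big]. \tag{1.6}$$

**THEOREM 3.** *Assume (1.5) and either (H) or (M). Then the function $\tilde w$ of Theorem 2 satisfies*

$$P=D=\int_0^T\tilde w(t)\cdot\gamma(t)\,dt. \tag{1.7}$$

*Consequently, feasible $z$ and $w$ are both extremal if and only if they give equal integrals in (1.4).*

(For finite $I$ and $J$, condition (H) and the hypothesis of Theorem 1 hold automatically. Hence these theorems contain Theorem 3 of [1].)

REMARK. Condition (1.5) cannot be omitted from Theorem 3, even with two rows. Take $J=\{1,2,\dots\}$, $B(t,j)=(1/j,1)$, $K=0$, $\gamma=(0,1)$ and $\alpha=1$. Only $z=0$ is feasible, while the second entry of a feasible $w$ is at least $1$. So $P=0$ and $D=T$. Also, $P$ need not be attained in Theorem 3: take one row, $B=\gamma=1$, $K=0$ and $\alpha=1-1/j$.

The last theorem refers to the *semifilter trichotomy*.

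**(S)** *If $\mathcal S$ is a nonempty family of infinite subsets of $\mathbb N$, closed under supersets and finite changes, then for some finite-to-one $f:\mathbb N\to\mathbb N$ the family $\{E:f^{-1}E\in\mathcal S\}$ consists of all cofinite sets, or consists of all infinite sets, or is a nonprincipal ultrafilter.*

This follows from the cardinal inequality $\mathfrak u<\mathfrak g$ and is consistent with ZFC [17; 18, Section 9]. All consistency statements are relative to the consistency of ZFC.

**THEOREM 4.** *There are two problems, each satisfying (1.5), with data independent of $t,s$ and at most two atoms in every column of $B$, for which the following hold.*

*(a) In the first, $I$ and $J$ are compact and the hypothesis of Theorem 1 holds. There is no Borel extremal $w$, and there is an extremal $w$ if and only if (M) holds.*

*(b) In the second, every column of $K$ has at most three atoms, $P=1/6$, and $D_0\ge 8/45$. Under (M), $D=1/6$. Under (S), $D\ge8/45$.*

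In particular, "one atom" cannot be replaced by "two atoms" in (H).

## 2. Primal Problem

Put $X=[0,T]\times I$ and $A=[0,T]\times J$, and let $m$ be Lebesgue measure. For $a=(t,j)$ and bounded Borel $w$ on $X$, write

$$Bw(a)=w(t)\cdot B(t,j),\qquad Kw(a)=\int_t^T w(s)\cdot K(s,t,j)\,ds,\qquad w\cdot\gamma=\int_0^T w(t)\cdot\gamma(t)\,dt.$$

These are the integrals of $w$ against measures $B_a$, $K_a$, $\gamma$ on $X$. The formulas remain valid for bounded u.m. $w$, as one sees by enclosing $w$ between two Borel functions that agree almost everywhere for the measure in question. With $Q=B-K$, condition (1.3) reads $Qw\ge\alpha$ on $A$.

For a measure $\zeta$ on $A$, let $\zeta B=\int B_a\,\zeta(da)$, and define $\zeta K$ likewise. Call $\zeta$ a *plan* if

$$\zeta B\le\gamma+\zeta K. \tag{2.1}$$

**LEMMA 2.1.** *The plans are exactly the measures $z(t,dj)\,dt$ with $z$ feasible. Hence $P$ is the supremum of $\alpha\cdot\zeta$ over plans.*

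PROOF. By Fubini's theorem, (1.2) implies (2.1). Conversely, let $\zeta$ be a plan. For Borel $E\subset[0,T]$,

$$\delta\,\zeta(E\times J)\le\zeta B(E\times I)\le(c_1+c|\zeta|)\,m(E).$$

So $\zeta$ disintegrates as $z(t,dj)\,dt$, with $z$ Borel and $|z(t)|$ bounded.

Fix a countable algebra that generates the Borel sets of $I$, and evaluate (2.1) on $E\times G$ with $G$ in this algebra. For $t$ outside one Borel null set, (1.2) then holds on the algebra. By the monotone class theorem it holds on all Borel sets. Putting $z(t)=0$ on the null set makes $z$ feasible, since the right side of (1.2) is nonnegative and unchanged. This proves the lemma.

Let $\zeta$ be a plan and let $w\ge0$ be bounded and u.m. Enclose $w$ between bounded Borel functions that agree almost everywhere for $\gamma+\zeta B+\zeta K$. This shows that $Bw$ and $Kw$ are $\zeta$-measurable and that

$$Qw\cdot\zeta=w\cdot\zeta B-w\cdot\zeta K\le w\cdot\gamma. \tag{2.2}$$

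For feasible $w$ the left side is at least $\alpha\cdot\zeta$. Therefore

$$P\le D\le D_0. \tag{2.3}$$

PROOF OF THEOREM 1. Let $\mathcal C$ be the space of bounded Borel functions $g$ on $A$ that are continuous in $j$. For such $g$ put

$$h(t)=\max_j|g(t,j)|,\qquad \|g\|=\int_0^T h(t)\,dt.$$

Let $\mathcal F$ be the cone of bounded Borel $f\ge0$ on $X$ that are continuous in $i$. By the hypothesis and dominated convergence, $Q$ maps $\mathcal F$ into $\mathcal C$. Define

$$p(g)=\inf\{f\cdot\gamma:\ f\in\mathcal F,\ Qf\ge g\},\qquad g\in\mathcal C.$$

The function

$$\varphi(t)=\frac{h(t)}{\delta}+\frac{c}{\delta^2}\int_t^T e^{c(s-t)/\delta}h(s)\,ds$$

satisfies $\delta\varphi(t)=h(t)+c\int_t^T\varphi(s)\,ds$. Regarded as an element of $\mathcal F$, it therefore has $Q\varphi\ge h\ge g$. Hence

$$0\le p(g)\le c_1\int_0^T\varphi(t)\,dt\le C\|g\|,\qquad C=\frac{c_1}{\delta}e^{cT/\delta}. \tag{2.4}$$

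Since $p$ is sublinear, the Hahn–Banach theorem gives a linear $\ell\le p$ on $\mathcal C$ with $\ell(\alpha)=p(\alpha)$. If $g\le0$ then $p(g)=0$, so $\ell$ is positive. Also $|\ell(g)|\le C\|g\|$ by (2.4).

On the continuous functions on the compact space $A$, the functional $\ell$ is represented by a measure $\zeta$. The time marginal of $\zeta$ is at most $Cm$, so $|g\cdot\zeta|\le C\|g\|$ on $\mathcal C$. For $g\in\mathcal C$, the map $t\mapsto g(t,\cdot)$ is bounded and measurable with values in the separable space $C(J)$. It is therefore an $L^1$ limit of continuous maps. It follows that $\ell(g)=g\cdot\zeta$ on all of $\mathcal C$.

For $f\in\mathcal F$ one now has $Qf\cdot\zeta\le p(Qf)\le f\cdot\gamma$. As $\mathcal F$ contains every bounded continuous $f\ge0$, the measure $\zeta$ is a plan. Finally $\alpha\cdot\zeta=p(\alpha)\ge D_0$. With (2.3) and Lemma 2.1 this proves the theorem.

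## 3. Dual Problem

In this section and the next, assume (1.5) and fix one of (H), (M). Regard the function $\rho$ of (1.6) as a function on $X$. Since $\delta\rho(t)=c_2+c\int_t^T\rho(s)\,ds$, every atom $x$ of $B_a$ satisfies

$$B_a(\{x\})\,\rho(x)\ge c_2+K\rho(a). \tag{3.1}$$

In particular,

$$Q\rho\ge c_2\ge\alpha\quad\text{on } A. \tag{3.2}$$

The first lemma is the truncation argument of [1, Lemma 3.1], applied to one column at a time.

**LEMMA 3.1.** *Let $w\ge0$ be bounded and u.m., and let $v=\min(w,\rho)$. If $Qw(a)\ge\alpha(a)$, then $Qv(a)\ge\alpha(a)$.*

PROOF. If $w\le\rho$ at every atom of $B_a$, then $Bv(a)=Bw(a)$ and $Kv(a)\le Kw(a)$. Otherwise $v=\rho$ at some atom, and (3.1) gives $Bv(a)\ge c_2+K\rho(a)\ge\alpha(a)+Kv(a)$. This proves the lemma.

Let $W$ be the class of functions $0\le w\le\rho$ on $X$ that are Borel in case (H), and u.m. in case (M). For an arbitrary set $S\subset A$ put

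$$d(S)=\inf\{w\cdot\gamma:\ w\in W,\ Qw\ge\alpha\text{ on }S\}. \tag{3.3}$$

This increases with $S$, vanishes for $S=\emptyset$, and is at most $\rho\cdot\gamma$ by (3.2).

**LEMMA 3.2.** *Let $S_1\subset S_2\subset\cdots$ have union $S$. Then $d(S)=\lim d(S_k)$, and the infimum $d(S)$ is attained.*

PROOF. Let $d^*=\lim d(S_k)$. Choose $w_k\in W$ with

$$Qw_k\ge\alpha\ \text{ on }S_k,\qquad w_k\cdot\gamma\le d^*+1/k. \tag{3.4}$$

It suffices to find $w\in W$ with $Qw\ge\alpha$ on $S$ and $w\cdot\gamma\le d^*$.

*Case (H).* Let $\mu=\gamma+m\otimes\nu$. The $w_k$ are bounded in $L^2(\mu)$. By weak compactness, Mazur's theorem and passage to a subsequence, there are finite convex combinations $v_k$ of $w_k,w_{k+1},\dots$ that converge $\mu$-almost everywhere. Since the $S_k$ increase, the $v_k$ also satisfy (3.4). Define, at every point of $X$,

$$w(t,i)=\begin{cases}\liminf v_k(t,i),& i\in F,\\ \limsup v_k(t,i),& i\notin F.\end{cases}$$

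Then $w\in W$, and $w\cdot\gamma\le d^*$ by dominated convergence.

Fix $a\in S$. Off $[0,T]\times F$, the measure $K_a$ is absolutely continuous with respect to $m\otimes\nu$. Hence $w=\liminf v_k$ almost everywhere for $K_a$, and Fatou's lemma gives

$$Kw(a)\le\liminf Kv_k(a). \tag{3.5}$$

On the other hand, $Bv_k(a)$ is a finite sum with positive coefficients, and at most one of its terms comes from $F$. For bounded sequences, $\limsup$ is subadditive and $\liminf(p_k+q_k)\le\liminf p_k+\limsup q_k$. Therefore

$$Bw(a)\ge\liminf Bv_k(a). \tag{3.6}$$

Since $Bv_k(a)\ge\alpha(a)+Kv_k(a)$ for large $k$, (3.5) and (3.6) give $Qw(a)\ge\alpha(a)$.

*Case (M).* Put $w(x)=\Lambda\big((w_k(x))_k\big)$, so that $0\le w\le\rho$. Let $\mu$ be any measure on $X$. The map $x\mapsto(w_k(x)/\rho(0))_k$ agrees $\mu$-almost everywhere with a Borel map into $Y$. Applying the definition of $\Lambda$ to the normalized image of $\mu$ shows that $w$ is $\mu$-measurable and that

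$$w\cdot\mu=\Lambda\big((w_k\cdot\mu)_k\big).$$

Thus $w\in W$. Taking $\mu=\gamma$ gives $w\cdot\gamma\le d^*$. Taking $\mu=B_a$ and $\mu=K_a$ gives $Qw(a)\ge\liminf Qw_k(a)\ge\alpha(a)$ for $a\in S$. This proves the lemma.

PROOF OF THEOREM 2. By Lemma 3.1, $d(A)$ equals $D_0$ in case (H) and $D$ in case (M). Lemma 3.2, with every $S_k=A$, supplies a feasible $\tilde w\in W$ with $\tilde w\cdot\gamma=d(A)$.

## 4. Proof of Theorem 3

Since $P\le D\le\tilde w\cdot\gamma=d(A)$, it remains to show that $d(A)\le P$. In place of the discretization of time used in [1], the set $A$ will be given a topology in which the data are continuous. The problem will then be reduced to a compact subset of $A$.

Let $e$ be a Borel isomorphism of $X$ onto a Borel subset of $[0,1]$ [19, Section 15]. Let $\mathcal G$ be the cone of functions $\rho(x)f(e(x))$ with $f\ge0$ continuous on $[0,1]$. It contains $\rho$, and it has a uniformly dense sequence $\varphi_1,\varphi_2,\dots$.

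A Borel map from a Polish space to a second countable space becomes continuous in some finer Polish topology with the same Borel sets [19, Theorem 13.11]. Apply this to

$$a\mapsto\big(\alpha(a),Q\varphi_1(a),Q\varphi_2(a),\dots\big)\in\mathbb R^{\mathbb N},$$

and give $A$ the new topology for the rest of this section. By (1.1), $Q$ is bounded for the uniform norm. So $\alpha$ and all $Q\varphi$ with $\varphi\in\mathcal G$ are now continuous.

**LEMMA 4.1.** *Let $L\subset A$ be compact and $\epsilon>0$. Then there are a plan $\zeta$ and an open set $U\supset L$ with $d(U)\le\alpha\cdot\zeta+\epsilon$.*

PROOF. If $L$ is empty, take $\zeta=0$ and $U=\emptyset$. Otherwise put

$$q(g)=\inf\{\varphi\cdot\gamma:\ \varphi\in\mathcal G,\ Q\varphi\ge g\text{ on }L\},\qquad g\in C(L).$$

This is nonnegative, finite by (3.2), and sublinear, and it vanishes for $g\le0$. By the theorems of Hahn–Banach and Riesz, there is a measure $\zeta$ on $L$ with $g\cdot\zeta\le q(g)$ for all $g$ and $\alpha\cdot\zeta=q(\alpha)$.

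For $\varphi\in\mathcal G$ it follows that $Q\varphi\cdot\zeta\le\varphi\cdot\gamma$. In other words, the image under $e$ of the measure $\rho\,d(\zeta B)$ is at most the image of $\rho\,d(\gamma+\zeta K)$. Since $e$ is a Borel isomorphism onto its range and $\rho>0$, the measure $\zeta$ is a plan.

Choose $\varphi\in\mathcal G$ with $Q\varphi\ge\alpha$ on $L$ and $\varphi\cdot\gamma<q(\alpha)+\epsilon$. Adding a small positive multiple of $\rho$ preserves the second inequality and, by (3.2), makes the first strict. Then $U=\{Q\varphi>\alpha\}$ is open and contains $L$. By Lemma 3.1, the function $\min(\varphi,\rho)$ is admissible in the definition of $d(U)$. Thus $d(U)\le\varphi\cdot\gamma$, and the lemma follows.

The final step is Choquet's argument, which is short in this case. Fix a complete metric on $A$ and a dense sequence in $A$. Let $r<d(A)$ and $E_0=A$.

Suppose $E_{k-1}$ is closed and $d(E_{k-1})>r$. Intersect $E_{k-1}$ with the union of the closed balls of radius $1/k$ about the first $N$ points of the dense sequence. As $N\to\infty$, these sets increase to $E_{k-1}$. By Lemma 3.2, one of them, to be called $E_k$, has $d(E_k)>r$.

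The set $L=\bigcap E_k$ is closed and totally bounded, hence compact. Take $\zeta$ and $U$ from Lemma 4.1. Then $U$ contains some $E_k$. Indeed, if there were points $a_k\in E_k\setminus U$ for all $k$, they would form a totally bounded sequence, and it would have a cluster point in $L\setminus U$. Therefore

$$r<d(E_k)\le d(U)\le\alpha\cdot\zeta+\epsilon\le P+\epsilon .$$

Letting $\epsilon\to0$ and $r\to d(A)$ proves (1.7). The last assertion of Theorem 3 follows at once from $P=D$.

## 5. Proof of Theorem 4

Take $T=1$. For $y\in Y$, let $y^*=\mathbf 1-y$, where $\mathbf 1=(1,1,\dots)$, and let $\sigma y=(y_2,y_3,\dots)$. Subsets of $\mathbb N$ are identified with points of $\{0,1\}^{\mathbb N}\subset Y$. The notation $y\le^*x$ means that $y_n\le x_n$ for all large $n$.

Let $I$ be the disjoint union of a point $o$ and two copies of $Y$. Write $[o]$, $[y]_1$, $[y]_2$ for the unit masses, and $[\mu]_2$ for a measure $\mu$ placed on the second copy. Let $\gamma=[o]$. The columns are of the following types.

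| Type | Parameter | $B$ | $K$ | $\alpha$ |
|---|---|---|---|---|
| 1 | $y\in Y$ | $[o]$ | $[y]_1+[y^*]_1$ | 0 |
| 2 | probability measure $\mu$ on $Y$ | $[\bar\mu]_1$ | $[\mu]_2$ | 0 |
| 3 | $y\in Y$ | $[y]_2+[y^*]_2$ | 0 | 1 |
| 4 | none | $[\mathbf 1]_2$ | 0 | 1 |
| 5 | $y\in Y$ | $[y]_1$ | $[\sigma y]_2$ | 0 |
| 6 | $x,y\in\{0,1\}^{\mathbb N}$ with $y\le^*x$ | $[x]_1$ | $[y]_2$ | 0 |

The first problem has types 1–5. With the weak topology on the measures $\mu$, its set $J$ is compact and the hypothesis of Theorem 1 holds.

The second problem has types 1–4 and 6, but in type 2 only averages of three unit masses are allowed; these are parametrized by $Y^3$. Its set $J$ is a Borel subset of a Polish space, and so carries a Polish topology with the same Borel sets. Both problems satisfy (1.1) and (1.5) with $\delta=1$.

*The primal value.* Use type 1, with $y=\mathbf 1$, at rate $1$. Use type 2, with the unit masses at $\mathbf 1$ and at $0$, each at rate $t$. Use type 3, with $y=\mathbf 1$, at rate $t^2/2$. This is feasible in both problems and gives $P\ge1/6$.

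For the opposite inequality, write $w_o(t)$, $w_1(t,y)$, $w_2(t,y)$ for the three parts of a function $w$ on $X$. Given $\lambda:Y\to[0,1]$, define $w^\lambda$ by

$$w_o=\tfrac12(1-t)^2,\qquad w_1=(1-t)\lambda(y),\qquad w_2=\lambda(y). \tag{5.1}$$

Then $w^\lambda\cdot\gamma=1/6$. Let $\lambda_N(y)=(y_1+\dots+y_N)/N$. The functions $Qw^{\lambda_N}$ are uniformly bounded. They equal $\alpha$ on types 1–4, and their lower limit is nonnegative on types 5 and 6. By (2.2) and Fatou's lemma, $\alpha\cdot\zeta\le1/6$ for every plan. Thus $P=1/6$ in both problems.

*The dual constraints.* Let $w$ be feasible, with $w\cdot\gamma=(1+\epsilon)/6$, and put

$$u(y)=6\int_0^1t\,w_1(t,y)\,dt,\qquad v(y)=3\int_0^1t^2\,w_2(t,y)\,dt.$$

By Fubini's theorem, $u$ and $v$ are u.m., and they are Borel if $w$ is. Integrate (1.3) over $t$, with weight $6$ for type 1, weight $6t$ for types 2, 5, 6, and weight $3t^2$ for types 3, 4. For the columns present in the problem, this gives

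$$u(y)+u(y^*)\le1+\epsilon,\qquad u(\bar\mu)\ge v\cdot\mu, \tag{5.2}$$

$$v(y)+v(y^*)\ge1,\qquad v(\mathbf 1)\ge1, \tag{5.3}$$

$$u(y)\ge v(\sigma y)\quad\text{(type 5)},\qquad u(x)\ge v(y)\ \text{ for } y\le^*x\quad\text{(type 6)}. \tag{5.4}$$

PROOF OF (b). Under (M), Theorem 3 gives $D=1/6$. Now suppose that $w$ is Borel or that (S) holds. It must be shown that $\epsilon\ge1/15$. Assume instead that $\epsilon<1/15$, and let

$$\mathcal S=\{x\in\{0,1\}^{\mathbb N}:\ v(y)>3/5\text{ for some } y\in\{0,1\}^{\mathbb N}\text{ with } y\le^*x\}.$$

This family is closed under supersets and finite changes, and it contains $\mathbf 1$. By (5.4) and (5.2),

$$x\in\mathcal S\quad\text{implies}\quad u(x)>3/5,\quad u(x^*)<3/5,\quad x^*\notin\mathcal S. \tag{5.5}$$

In particular, the members of $\mathcal S$ are infinite. The next step is to find a partition of $\mathbb N$ into sets $x^1,x^2,x^3$ with

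$$(x^l)^*\notin\mathcal S,\qquad l=1,2,3. \tag{5.6}$$

The two arguments that follow are modelled on those of Christensen [20] and Larson [16] for finitely additive measures.

Suppose $w$ is Borel. Then $\mathcal S$ is analytic and so has the Baire property. Being invariant under finite changes, it is meager or comeager [19, Theorem 8.47]. The homeomorphism $x\mapsto x^*$ carries it to a disjoint set, so it is meager. Identify the partitions of $\mathbb N$ into three sets with $\{1,2,3\}^{\mathbb N}$. The three maps sending a partition to $(x^l)^*$ are continuous and open, so the three preimages of $\mathcal S$ are meager. Any partition outside them satisfies (5.6).

Suppose (S) holds, and let $\mathcal U=\{E:f^{-1}E\in\mathcal S\}$ be the family it provides. By (5.5), $\mathcal U$ does not contain two complementary sets, so it is not the family of all infinite sets. If it were a nonprincipal ultrafilter, (5.5) would give

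$$\mathcal U=\{E:\ u(f^{-1}E)>3/5\}.$$

Since $E\mapsto f^{-1}E$ is continuous, $\mathcal U$ would then be measurable for the coin-tossing measure. Its measure would be $1/2$ by complementation, contrary to the zero-one law. So $\mathcal U$ consists of the cofinite sets. The preimage under $f$ of a partition into three infinite sets now satisfies (5.6).

By (5.6), $v((x^l)^*)\le3/5$, and so $v(x^l)\ge2/5$ by (5.3). Applying (5.2) to the triples $(x^1,x^2,x^3)$ and $(\mathbf 1,\mathbf 1,0)$ gives

$$1+\epsilon\ge u(\tfrac13\mathbf 1)+u(\tfrac23\mathbf 1)\ge\tfrac25+\tfrac23=\tfrac{16}{15}.$$

This contradicts $\epsilon<1/15$. Hence $w\cdot\gamma\ge 8/45$, and (b) is proved.

PROOF OF (a). By Theorem 1, $D=1/6$. Under (M), an extremal $w$ exists by Theorem 2.

Conversely, let $w$ be extremal, so that $\epsilon=0$. Taking unit masses in (5.2) gives $u\ge v$. Comparing (5.2) with (5.3) then gives

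$$u=v,\qquad v(y)+v(y^*)=1,\qquad v(\mathbf 1)=1,\qquad v(0)=0.$$

Hence $v(\bar\mu)\ge v\cdot\mu$ and $v(y)\ge v(\sigma y)$. Apply these inequalities to the reflections of $\mu$ and $y$ under $y\mapsto y^*$. This reverses them, so

$$v(\bar\mu)=v\cdot\mu,\qquad v(y)=v(\sigma y). \tag{5.7}$$

In particular, $v$ is affine and nonnegative on $Y$ and vanishes at $0$. It therefore extends to a positive linear functional $\Lambda$ on the bounded sequences, with $\Lambda(\mathbf 1)=1$. By (5.7), $\Lambda$ is shift invariant, so it lies between $\liminf$ and $\limsup$. Since $v$ is u.m., the first equation of (5.7) shows that $\Lambda$ is a medial limit.

Finally, if $w$ were Borel, then $v$ would be Borel. The function $w^v$ of (5.1) would then be Borel and feasible for the second problem, with $w^v\cdot\gamma=1/6$. This contradicts (b) and completes the proof of Theorem 4.
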